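\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\alg}{\textsc{Otfr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Online ranking with fairness of exposure:\\ competing with clairvoyant plans on every request sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system that promises each producer a share of the exposure has to keep that promise continuously, on traffic it cannot predict. Existing guarantees either need a stochastic model of the users or carry an error of order $\sqrt T$ after $T$ requests, however easy the traffic is. We show that both can be avoided when the comparison is with plans that must also be fair at all times. We work in the position-based model, with known item values and prescribed exposure targets for $m$ producers. Given a tolerance $B\ge1$ that some clairvoyant plan respects at all times, our algorithm loses at most $1+\varepsilon$ times as much utility as the best such plan, plus one, and keeps its unfairness within $O(m^2B\log(mT)/\varepsilon)$. This tolerance is optimal up to a constant for $B\ge 2m$ and large $T$. When the targets are attainable, a parameter-free version is nearly optimal on \emph{every individual sequence}: its anytime regret is $O(m^7(1+R^*_T)\log(mT))$, where $R^*_T$ is the least anytime regret of any plan chosen in hindsight. A factor $\log T/\log\log T$ is necessary even for two producers. These algorithms are deterministic, sort the candidate items twice per request and store $O(m)$ numbers. A slower algorithm gives a related guarantee for any Lipschitz concave objective when the exposure vectors come from a fixed finite set. In the cascade model with arbitrary values, by contrast, foresight can reduce unfairness by a factor of order $\sqrt T$.
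\end{abstract}

\noindent\textbf{Keywords:} fairness, recommender systems, online ranking, competitive analysis

\section{Introduction}

Rankings decide how the attention of users is divided among producers. Fairness of exposure asks that this division follow a target, such as equal shares or shares proportional to quality \citep{singh,biega}. One ranking can rarely meet the target, so fairness is amortized over many requests. The system must then decide which users bear the cost of correcting an imbalance, without knowing who comes next.

\citet{usunier} showed that this decision can be computationally cheap. Their Frank--Wolfe algorithm \textsc{Offr} sorts once per request and approaches the optimum of a smooth concave objective at rate $1/\sqrt t$, provided that users are drawn independently from a fixed distribution. They compare it with the controller FairCo \citep{morik}, for which they note a faster guarantee on unfairness but none on utility. The two algorithms trace different paths through the plane of utility and unfairness, and neither dominates. Lower bounds are left open.

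That comparison raises the question we study: \emph{which of these paths can an online algorithm follow?} The strongest answer would be that it can follow any path available to a planner who knows all future requests. We prove that this is true up to a logarithmic factor in the horizon and a polynomial factor in the number $m$ of producers. We assume the position-based model and known values, and we assume nothing about how the requests are generated.

\begin{itemize}
\item \emph{The price of fairness.} If some plan keeps its cumulative unfairness below a given $B\ge1$ at all times, we match its utility loss up to a factor $1+\varepsilon$ and an additive $1$, with unfairness $O(m^2B\log(mT)/\varepsilon)$ (Thm.~\ref{thm:price}). For $B\ge2m$ and large $T$, the dependence on all four parameters is optimal (Thm.~\ref{thm:lower}).
\item \emph{The trade-off curve.} With one more factor $m$ in the unfairness, our shortfall is at most $1$ plus an $\varepsilon$-fraction of what the planner would gain if its own tolerance were multiplied by $\mathrm{poly}(m/\varepsilon)\log T$ (Thm.~\ref{thm:frontier}).
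\item \emph{Regret on each sequence.} For attainable targets, a parameter-free algorithm has anytime regret $O(m^7(1+R_T^*)\log(mT))$, where $R_T^*$ is the best that any plan achieves on the realized sequence (Thm.~\ref{thm:regret}). The dependence on $T$ is optimal up to $\log\log T$.
\item \emph{Scope.} A version of the regret bound holds for all Lipschitz concave objectives if the exposure vectors come from a fixed finite set, against plans that deliver exposure at a steady rate (Thm.~\ref{thm:concave}). In the cascade model with arbitrary values, no logarithmic guarantee is possible (Prop.~\ref{prop:cascade}).
\end{itemize}

Our algorithm, \alg{} (Online Tolls for Fair Ranking), subtracts two prices from the value of each item and sorts.
\begin{enumerate}
\item The \emph{toll} grows exponentially with overexposure. It is charged to sets of producers, with thresholds that force the charged sets to be nested. Nesting turns our ignorance of the planner's state into a multiplicative error on the cost of each swap in a ranking. Prices that are linear in the imbalance incur an additive error at every request.
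\item The \emph{anchor} estimates the market price of exposure. It moves in proportion to the utility that the toll has just sacrificed, so its total movement is paid for by the quantity we are bounding.
\end{enumerate}

Sec.~\ref{sec:framework} sets up the model, and Sec.~\ref{sec:online} gives the algorithm and its two main guarantees. Sec.~\ref{sec:applications} applies them to regret minimization. Sec.~\ref{sec:lower} contains the lower bounds. Related work and limitations are in Sec.~\ref{sec:related} and~\ref{sec:discussion}, and the proofs are in the appendix.

\section{Fairness of exposure over time}\label{sec:framework}

\paragraph{Notation} We write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$. The indicator vector of $S\subseteq[m]$ is $\one_S$, with $\one_j=\one_{\{j\}}$, and $Z(S)=\sum_{j\in S}Z_j$. For $Z\in\mathbb R^m$ with zero sum and any $\lambda\in\mathbb R^m$, let
\[
\|Z\|=\max_{S}Z(S)=\tfrac12\|Z\|_1,\qquad \spn(\lambda)=\max_j\lambda_j-\min_j\lambda_j .
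\]
Then $|\dotp{\lambda}{Z}|\le\spn(\lambda)\|Z\|$.

\subsection{Recommendation framework}

There are $m\ge2$ \emph{producers}. A producer is any unit whose exposure is audited: an item, a seller or a protected group of items. Request $t$ consists of a finite set of at least $k$ candidate items. Each candidate $c$ has a producer $o(c)\in[m]$ and a value $\mu_t(c)\in[0,1]$. The exposure weights satisfy $b_1\ge\dots\ge b_k\ge b_{k+1}=0$ and are normalized to sum to $1$. A top-$k$ ranking $\sigma$ has utility and exposure vector
\[
u_t(\sigma)=\sum_{\ell=1}^k b_\ell\,\mu_t(\sigma(\ell)),\qquad e_t(\sigma)=\sum_{\ell=1}^k b_\ell\,\one_{o(\sigma(\ell))}.
\]
Both extend linearly to randomized rankings. A \emph{plan} $y$ assigns a randomized ranking $y_t$ to every request, possibly with knowledge of the future. Its totals are $U_t(y)=\sum_{\tau\le t}u_\tau(y_\tau)$ and $E_t(y)=\sum_{\tau\le t}e_\tau(y_\tau)$.

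\subsection{Fairness objectives}

A \emph{target} $Q_t\in\mathbb R^m$, with coordinates summing to $t$ and $Q_0=0$, specifies the exposure owed to each producer after $t$ requests. Fixed shares correspond to $Q_t=tq$. For quality-weighted exposure, $Q_t$ is proportional to the values that the producers have accumulated so far. We call $E_t(y)-Q_t$ the \emph{ledger} of $y$. Its norm, the \emph{unfairness} at time $t$, is the amount of exposure that would have to be reassigned to meet the target. An \emph{instance} is an arbitrary sequence of requests and targets.

\paragraph{The clairvoyant trade-off} A plan is \emph{$B$-fair up to $T$} if its unfairness is at most $B$ at all times $t\le T$. Let
\[
V_T(B)=\max\{U_T(y): y\text{ is $B$-fair up to $T$}\}.
\]
Thus $V_T(\infty)$ is the utility of sorting by value, and $V_T(\infty)-V_T(B)$ is the price of fairness.

\paragraph{Anytime regret} The targets are \emph{attainable up to $T$} if for each $t\le T$ some plan, which may depend on $t$, has $E_t(y)=Q_t$. Let $\OPT_t$ be the largest value of $U_t$ among such plans. The anytime regret of a plan, and its best possible value on the instance, are
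\[
R_T(y)=\max_{t\le T}\ \max\big\{\OPT_t-U_t(y),\ \|E_t(y)-Q_t\|\big\},\qquad R_T^*=\min_yR_T(y).
\]
A plan has low anytime regret if it is nearly fair and nearly optimal whenever it is audited. These quantities are cumulative, so a convergence rate of $1/\sqrt t$ corresponds to a regret of $\sqrt T$. They are measured on the realized requests, whereas \citet{usunier} weight users by their arrival probabilities, which do not exist here.

\section{Fast online ranking on arbitrary traffic}\label{sec:online}

\subsection{Online ranking}

In round $t$ the algorithm sees the request, outputs a ranking $x_t$, and then learns $Q_t$. We write $X_t=E_t(x)-Q_t$ for its ledger. Our algorithms are deterministic, so their guarantees also hold on the realized sequence when requests react to past rankings.

\subsection{The \alg{} algorithm}

The parameters are a tolerance $B\ge1$, a horizon $T\ge2$, an accuracy $\theta\in(0,\frac12]$ and an inverse step size $K\in[4,\infty]$. Put
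\begin{equation}\label{eq:params}
W=\frac{4B}{\theta},\qquad H=4W\ln(mT),\qquad M=\frac{m^2H}{2},\qquad \phi(z)=\frac{(e^{z/W}-1)_+}{mT}.
\end{equation}

The update of the anchor compares two rankings through their \emph{swaps}. Let $\sigma[\ell]$ be the set of the first $\ell$ items of $\sigma$. For each $\ell\le k$, match $\sigma[\ell]\setminus\sigma'[\ell]$ with $\sigma'[\ell]\setminus\sigma[\ell]$ in any way, and give each matched pair the weight $b_\ell-b_{\ell+1}$. The resulting triples $(c_i,c_i',\omega_i)$, where $c_i$ comes from $\sigma$ and $c'_i$ from $\sigma'$, are the swaps of $(\sigma,\sigma')$.

\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Alg.~1: \alg.} Start with the anchor $\lambda_1=0\in\mathbb R^m$. In round $t$:
\begin{enumerate}
\item Sort the ledger $X_{t-1}$, and let $S_s$ be the set of its $s$ largest coordinates. The toll is
\[
p_t=\sum_{s=1}^{m-1}\phi\big(X_{t-1}(S_s)-Hs(m-s)\big)\,\one_{S_s}.
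\]
\item Let $\nu_t(c)=\mu_t(c)-\lambda_{t,o(c)}$. Output the top-$k$ sort $x_t$ of the scores $\nu_t(c)-p_{t,o(c)}$.
\item Let $a_t$ be the top-$k$ sort of $\nu_t$. With the swaps $(c_i,c_i',\omega_i)$ of $(a_t,x_t)$, set
\[
\lambda_{t+1}=\lambda_t+\frac1K\sum_i\omega_i\big(\nu_t(c_i)-\nu_t(c_i')\big)\big(\one_{o(c_i)}-\one_{o(c_i')}\big).
\]
\end{enumerate}
\end{minipage}}\medskip

With $K=\infty$ the anchor stays at zero, and the tolls alone match the price of fairness.

\begin{theorem}[Price of fairness]\label{thm:price}
Let $\varepsilon\in(0,1]$, $\theta=\varepsilon/2$ and $K=\infty$. On every instance that has a $B$-fair plan up to $T$, \alg{} is $M$-fair up to $T$ with $M=16m^2B\ln(mT)/\varepsilon$, and
\[
V_T(\infty)-U_T(x)\le(1+\varepsilon)\big(V_T(\infty)-V_T(B)\big)+1 .
\]
\end{theorem}

The price of fairness is often linear in $T$, for instance when some producer is persistently less popular than its share. The anchor removes this persistent part from the error.

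\begin{theorem}[Tracking the clairvoyant trade-off]\label{thm:frontier}
Let $\varepsilon\in(0,1]$, $\theta=\varepsilon/(8m)$ and $K=8M/\theta$. On every instance that has a $B$-fair plan up to $T$, \alg{} is $M$-fair up to $T$ with $M=64m^3B\ln(mT)/\varepsilon$, and
\[
U_T(x)\ge V_T(B)-\varepsilon\big(V_T(M')-V_T(B)\big)-1,\qquad\text{where } M'=9m^2M/\varepsilon .
\]
\end{theorem}

Both theorems are proved in App.~\ref{app:main}. The error in Thm.~\ref{thm:frontier} depends only on the rise of the instance's own trade-off curve between $B$ and $M'$. In particular it can be far below $\sqrt T$.

\section{Applications of \alg}\label{sec:applications}

\subsection{Anytime regret on every sequence}

We remove the parameters by restarting. Keep guesses $B$ and $\hat T$, initially $1$ and $m$. A \emph{phase} that begins after round $t_0$ runs a fresh copy of \alg{} on the targets $Q_t-Q_{t_0}$, with tolerance $B$, horizon $\hat T$ and the parameters of Thm.~\ref{thm:frontier} for $\varepsilon=1$. Let $\Sigma$ be the sum of $\sum_i\omega_i(\nu_t(c_i)-\nu_t(c_i'))$ over the rounds of the phase so far. After each round $t$:
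\begin{itemize}
\item if the ledger of the phase has norm above $M$, or if $\Sigma>Km^3$, double $B$;
\item if $t=\hat T$, square $\hat T$.
\end{itemize}
A new phase begins whenever a guess changes.

\begin{theorem}[Regret on each instance]\label{thm:regret}
There is an absolute constant $C$ such that, for every instance and every $T$ up to which the targets are attainable, restarted \alg{} satisfies
\[
R_T(x)\le C\,m^7\,(1+R_T^*)\ln(mT).
\]
\end{theorem}

\begin{corollary}\label{cor:regret}
Restarted \alg{} has the following guarantees.
\begin{enumerate}
\item[(a)] Let the instance be random with any law, and let its targets be almost surely attainable. For every algorithm $x'$, even one that knows the law and the horizon, $\mathbb E R_T(x)\le Cm^7(1+\mathbb E R_T(x'))\ln(mT)$.
\item[(b)] Suppose the traffic consists of consecutive blocks, each an arbitrary reordering of the same $n$ requests, and that $Q_t=tq$ is attainable at all times. Then $R_T(x)=O(m^8n\ln(mT))$.
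\end{enumerate}
\end{corollary}

The proofs are in App.~\ref{app:regret}. By part (a), any rate of anytime regret that can be obtained under a particular traffic model is inherited by this one algorithm, up to the stated factor. It does not need to know the model or any of its regularity constants.

\subsection{Concave objectives}

Like \textsc{Offr}, tolls are not tied to one fairness criterion. Fix a finite set $\mathcal A\subset\mathbb R^d$ and a concave Lipschitz function $h$ on its convex hull. In this subsection a request is any finite nonempty menu of actions $a$, each with a utility $u_t(a)\in[0,1]$ and a vector $e_t(a)\in\mathcal A$. The objective is
\[
F_T(y)=U_T(y)+T\,h\big(E_T(y)/T\big),\qquad F_T^*=\max_yF_T(y).
\]
No target is prescribed. We therefore compare with plans that deliver exposure steadily, at a rate of their own choosing:
\[
R_T^h=\min_y\ \max\Big\{F_T^*-F_T(y),\ \max_{t\le T}\big\|E_t(y)-\tfrac tTE_T(y)\big\|_2\Big\}.
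\]

\begin{theorem}\label{thm:concave}
Given $\mathcal A$, $h$ and $T\ge2$, there is a deterministic online algorithm such that, on every sequence of requests,
\[
F_T^*-F_T(x)\le C\,(1+R_T^h)\ln^2T .
\]
The constant $C$ depends only on $\mathcal A$ and on the Lipschitz constant of $h$.
\end{theorem}

The proof is in App.~\ref{app:concave}. Smoothness is not required, so Gini and max-min objectives on exposures are covered. So is the two-sided welfare of \citet{usunier}, evaluated at the empirical activities of a finite population with fixed values. Serving $\sigma$ to user $i$ then has vector $(\one_i,u_i(\sigma)\one_i,e(\sigma))$, and the user-side terms are perspectives of Lipschitz concave functions. This algorithm stores the past requests and computes volumes and centroids, and we make no claim about its speed.

\subsection{Computational complexity}

A round of \alg, restarted or not, takes two top-$k$ sorts of the candidates, $O(m\log m)$ operations for the toll and $O(k^2)$ for the swaps. Between rounds it stores the ledger, the anchor and a few scalars, which is $O(m)$ numbers. The bounds of Thm.~\ref{thm:price}--\ref{thm:regret} do not depend on $k$, on the number of users, or on the number of items per producer.

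\section{Lower bounds}\label{sec:lower}

The lower bounds hold in the most basic setting: $k=1$, there are $m$ items that are always available, each item is its own producer, and shares are equal. The algorithm may be randomized and may know $T$. The instance is fixed in advance of its random choices.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ for which the following holds in this setting.
\begin{enumerate}
\item[(a)] Fix $m\ge2$, $B\ge2m$ and $\varepsilon\in(0,1]$, and let $T$ be large enough. Every online algorithm has an instance on which either $\mathbb E\|X_t\|\ge c_0m^2B\ln T/\varepsilon$ for some $t\le T$, or
\[
V_T(\infty)-\mathbb E U_T(x)>(1+\varepsilon)\big(V_T(\infty)-V_T(B)\big)+\sqrt T .
\]
\item[(b)] Fix $m=2$ and an integer $N\ge2$, and let $T$ be large enough. Every online algorithm has an instance with $R_T^*\le2N$ and $\mathbb E R_T(x)\ge c_0N\ln T/\ln\ln T$.
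\end{enumerate}
\end{theorem}

For large $T$ and $B\ge 2m$, the unfairness in Thm.~\ref{thm:price} is thus optimal up to a constant, and that in Thm.~\ref{thm:frontier} up to a factor $O(m)$.

\citet{usunier} ask about cascade models. There, a user scans the list and stops at item $c$ with probability $\mu_t(c)$. The exposure of an item is the probability that it is reached, and utility is the probability of stopping. Total exposure now varies, so we measure unfairness by the Euclidean distance from $E_t$ to the constant vectors.

\begin{proposition}\label{prop:cascade}
Consider the cascade model with three producers and two candidates per request, both displayed. For every online algorithm and every $T$ divisible by $4$, there is an instance on which all plans have the same utility, some plan has unfairness at most $2$ at all times, and the algorithm has expected unfairness at least $\sqrt{T/24}$ at time $T$.
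\end{proposition}

Our upper bounds therefore do not follow from convexity alone. They use the fact that a swap moves exposure in one of finitely many directions. Both results are proved in App.~\ref{app:lower}.

\section{Related Work}\label{sec:related}

Amortized fairness of exposure is due to \citet{biega}. \citet{morik} enforce it with a proportional controller, and \citet{usunier} optimize smooth trade-offs under independent arrivals. \citet{brantley} relate proportional control to dual gradient descent and handle temporal patterns with forecasts; see also \citep{depasquale}. None of these works bounds the utility against a clairvoyant plan on arbitrary traffic.

In online allocation with independent requests, dual methods have regret $O(\sqrt T)$ \citep{agrawal,balseiro}, including when cumulative targets are checked at a fixed number of dates \citep{hssaine}. Faster rates at a known horizon hold under conditions on the distribution, such as growth of the dual function \citep{ma,gao,lyu}. Thm.~\ref{thm:regret} concerns the more demanding anytime criterion, and it needs no distribution.

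On adversarial inputs, vanishing regret against a comparator constrained only at the horizon is impossible in general \citep{mannor}. The closest earlier work restricts the comparator, as we do. \citet{neely} compares with policies that meet the constraints in each window of length $w$, and \citet{braverman} compare with strategies that spend at a nearly steady pace, under bandit feedback. The resulting errors are additive, of order at least $\sqrt{wT}$, as is the bound of \citet{balseiro} for periodic input. This order cannot be improved in the worst case \citep{braverman}. In our model, Thm.~\ref{thm:price} with $\varepsilon=\sqrt{B/T}$ gives such a bound up to a factor $m^2\log(mT)$. Thm.~\ref{thm:frontier} and~\ref{thm:regret} replace it by one that scales with the difficulty of the sequence. To our knowledge, they are the first guarantees of this kind for fair ranking.

\paragraph{Relationship to competitive analysis} Exponential prices go back to online routing \citep{awerbuch}. Enlarged buffers have been used for adversarial routing with costs \citep{jia}, and \citet{babaioff} prove near-optimal welfare with logarithmic slack for one resource and patient bidders. Without utilities, our problem is close to the carpool problem \citep{ajtai,coppersmith} and to adversarial load balancing \citep{anshelevich}. From that literature we take the idea of bounding the load of every set of producers, and the adversary that repeatedly separates two nearly equal coordinates. What we add is the nested toll, which controls utility multiplicatively, and a matching adversary with priced choices. The anchor solves a special case of convex function chasing \citep{sellke} by an explicit rule. The proof of Thm.~\ref{thm:concave} uses the center-of-gravity method, and that of Prop.~\ref{prop:cascade} adapts the orthogonal adversary of balancing games \citep{spencer}.

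\section{Conclusion and discussion}\label{sec:discussion}

In the position-based model with a fixed number of producers and attainable targets, knowing the future improves anytime regret by at most a logarithmic factor, up to an additive logarithmic term. An algorithm based on sorting achieves this without any model of the traffic.

The results have several limitations. The powers of $m$ are large, so the bounds are informative for a few audited groups or for very long horizons. The factor $m^2$ in Thm.~\ref{thm:price} is unavoidable, but we do not expect the $m^7$ of Thm.~\ref{thm:regret} to be tight, and a $\log\log T$ gap remains there. We have not evaluated the algorithms experimentally. When traffic drifts strongly, $R_T^*$ can itself be linear in $T$, and Thm.~\ref{thm:frontier} is then the relevant statement. Finally, values are assumed known, and the planner is evaluated on the requests that actually occurred. We therefore do not address learning from clicks, or the traffic that other rankings would have induced.

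\appendix

\section{Proof of Theorems~\ref{thm:price} and~\ref{thm:frontier}}\label{app:main}

\subsection{Preliminary remarks}

The \emph{sacrifice} of a randomized ranking $\sigma$ at prices $\lambda$ is
\[
r_t(\sigma;\lambda)=\max_{\sigma'}\big[u_t(\sigma')-\dotp{\lambda}{e_t(\sigma')}\big]-\big[u_t(\sigma)-\dotp{\lambda}{e_t(\sigma)}\big]\in[0,1+\spn(\lambda)].
\]
We abbreviate $r_t(\sigma)=r_t(\sigma;\lambda_t)$ and $\Sigma_t=\sum_{\tau\le t}r_\tau(x_\tau)$. When a comparison plan $y$ is fixed, we put $Y_t=E_t(y)-Q_t$ and $Z_t=X_t-Y_t$. The increment $Z_t-Z_{t-1}=e_t(x_t)-e_t(y_t)$ has norm at most $1$ and does not involve the targets.

For any score $f$ on the items, let
\[
f(\sigma)=\sum_\ell b_\ell f(\sigma(\ell))=\sum_\ell(b_\ell-b_{\ell+1})\sum_{c\in\sigma[\ell]}f(c).
\]
The swaps of $(\sigma,\sigma')$ have total weight $\sum_i\omega_i\le\sum_\ell\ell(b_\ell-b_{\ell+1})=1$, and they satisfy
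\begin{align}
\sum_i\omega_i\big(f(c_i)-f(c_i')\big)&=f(\sigma)-f(\sigma'),\label{eq:swap1}\\
\sum_i\omega_i\big(f(c_i)-f(c_i')\big)_+&\le\max_{\sigma''}f(\sigma'')-f(\sigma').\label{eq:swap2}
\end{align}
The first identity is immediate. For the second, apply only the profitable swaps of depth $\ell$ to $\sigma'[\ell]$. The result is a set of $\ell$ items, so its score is at most that of the $\ell$ best items, and sorting by $f$ attains this maximum at every depth. Note also that if $\sigma$ is a top-$k$ sort of $f$, then $f(c_i)\ge f(c_i')$ for all $i$.

In step 3 of Alg.~1, the gaps $g_i=\nu_t(c_i)-\nu_t(c_i')$ are therefore nonnegative, and $\sum_i\omega_ig_i=r_t(x_t)$. Hence
\begin{equation}\label{eq:move}
\spn(\lambda_{t+1}-\lambda_t)\le 2r_t(x_t)/K .
\end{equation}
Moreover, $g_i\le1+\max_{j'}\lambda_{t,j'}-\lambda_{t,j}$ when $o(c_i)=j$. Since $\sum_i\omega_i\le1$ and $K\ge1$, the largest coordinate of the anchor rises by at most $1/K$ per round. Symmetrically, the smallest falls by at most $1/K$. Thus $\spn(\lambda_t)\le t-1$, and
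\begin{equation}\label{eq:crude}
r_t(\sigma)\le t\quad\text{for every }\sigma .
\end{equation}

Finally, $u_t(y_t)-u_t(x_t)=r_t(x_t)-r_t(y_t)-\dotp{\lambda_t}{Z_t-Z_{t-1}}$. Since $\lambda_1=0$, summation by parts gives
\[
\sum_{\tau\le t}\dotp{\lambda_\tau}{Z_\tau-Z_{\tau-1}}=\sum_{\tau<t}\dotp{\lambda_{\tau+1}-\lambda_\tau}{Z_t-Z_\tau}.
\]
With \eqref{eq:move} we obtain, for \emph{every} plan $y$,
\begin{equation}\label{eq:utility}
U_t(y)-U_t(x)\le\Sigma_t-\sum_{\tau\le t}r_\tau(y_\tau)+\frac{4\Sigma_t}{K}\max_{\tau\le t}\|Z_\tau\| .
\end{equation}

\subsection{Proof of the theorems}

We use two lemmas, which are proved in the next subsection.

\begin{lemma}[Tolls]\label{lem:toll}
If $y$ is $B$-fair up to some $t\le T$, then $x$ is $M$-fair up to $t$, and
\[
(1-\theta)\Sigma_t\le\sum_{\tau\le t}r_\tau(y_\tau)+\theta .
\]
\end{lemma}

\begin{lemma}[Anchor]\label{lem:anchor}
Let $K<\infty$. For all $\lambda_1^*,\dots,\lambda_t^*\in\mathbb R^m$,
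\[
\Sigma_t\le2m\sum_{\tau\le t}r_\tau(x_\tau;\lambda_\tau^*)+\frac{Km^2}{8}\Big(\spn(\lambda_1^*)+\sum_{\tau<t}\spn(\lambda^*_{\tau+1}-\lambda^*_\tau)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Thm.~\ref{thm:price}]
The anchor is zero, so the total sacrifice of any plan $y$ is $V_T(\infty)-U_T(y)$. Apply Lemma~\ref{lem:toll} to the best $B$-fair plan, and use $1/(1-\theta)\le1+\varepsilon$ and $\theta/(1-\theta)\le1$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:frontier}]
\emph{Step 1: the shortfall is a small fraction of the sacrifice.} Let $y$ be $B$-fair up to $t\le T$. Lemma~\ref{lem:toll} gives the fairness claim, and $\|Z_\tau\|\le M+B\le2M$ for $\tau\le t$. Since $K=8M/\theta$, the lemma and \eqref{eq:utility} yield
\begin{equation}\label{eq:shortfall}
U_t(y)-U_t(x)\le2\theta\Sigma_t+\theta .
\end{equation}

\emph{Step 2: the sacrifice is bounded by a larger shortfall.} The value $V_T(M')$ is that of a feasible bounded linear program with constraints $(E_t(y)-Q_t)(S)\le M'$. Let $\alpha_{t,S}\ge0$ be optimal multipliers, and put
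\[
P=\sum_{t,S}\alpha_{t,S},\qquad\lambda_t^*=\sum_{\tau=t}^T\sum_S\alpha_{\tau,S}\one_S .
\]
The Lagrangian separates over rounds, with price $\lambda_t^*$ in round $t$. Its maximum over plans is $V_T(M')$. Comparing this maximum with its value at $x$ gives
\[
V_T(M')-U_T(x)=\sum_tr_t(x_t;\lambda_t^*)+\sum_{t,S}\alpha_{t,S}\big(M'-X_t(S)\big)\ge\sum_tr_t(x_t;\lambda_t^*)+(M'-M)P .
\]
The parenthesis in Lemma~\ref{lem:anchor} is at most $2P$, and $Km/8=8m^2M/\varepsilon\le M'-M$. Therefore $\Sigma_T\le2m\,(V_T(M')-U_T(x))$.

\emph{Step 3: conclusion.} Let $D=V_T(B)-U_T(x)$. Since $4m\theta=\varepsilon/2$, the first two steps give
\[
D\le\tfrac\varepsilon2\big(V_T(M')-V_T(B)+D\big)+\theta .
\]
The claim follows from $1-\varepsilon/2\ge\frac12$ and $2\theta\le1$.
\end{proof}

\subsection{Technical lemmas}

The next lemma is where nesting is used.

\begin{lemma}\label{lem:partial}
Write the toll as $p_t=\sum_{s=1}^{m-1}\gamma_s\one_{S_s}$, and let $\tilde p=\sum_s\tilde\gamma_s\one_{S_s}$ with $0\le\tilde\gamma_s\le\gamma_s$. For every randomized ranking $\sigma$,
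\[
\dotp{p_t}{e_t(x_t)-e_t(\sigma)}\le r_t(\sigma)-r_t(x_t),\qquad\dotp{\tilde p}{e_t(x_t)-e_t(\sigma)}\le r_t(\sigma).
\]
\end{lemma}

\begin{proof}
The first inequality restates the optimality of $x_t$ at prices $\lambda_t+p_t$. For the second, we may assume by linearity that $\sigma$ is deterministic. Take a swap $(c,c')$ of $(x_t,\sigma)$, with producers $j$ and $j'$. The sets $S_s$ are nested, so the numbers $\dotp{\one_{S_s}}{\one_j-\one_{j'}}$ are all nonnegative or all nonpositive. Hence
\[
\tilde p_j-\tilde p_{j'}\le(p_{t,j}-p_{t,j'})_+\le\big(\nu_t(c)-\nu_t(c')\big)_+ ,
\]
where the last step holds because $x_t$ sorts by $\nu_t-p_t$. Sum over the swaps, using \eqref{eq:swap1} on the left and \eqref{eq:swap2} on the right.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:toll}]
Let $\delta=1/(mT)$. Define the \emph{excess} of a set and the potential by
\[
\xi_S(X)=X(S)-H|S|(m-|S|),\qquad\Psi(Z)=\sum_{S\subseteq[m]}\int_{-\infty}^{\xi_S(Z)-2B}\phi(z)\,dz .
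\]
The function $\Psi$ is convex, differentiable and nonnegative, and $\Psi(0)=0$. We prove by induction on $t$ that
\begin{equation}\label{eq:invariant}
\Psi(Z_t)+(1-\theta)\Sigma_t\le\sum_{\tau\le t}r_\tau(y_\tau)+\frac{\theta t}{T}\qquad\text{and}\qquad\xi_S(X_t)\le H\ \text{ for all }S .
\end{equation}
This implies the lemma, because $H(m^2/4+1)\le M$. Both claims hold at $t=0$. Assume them at $t-1$.

\emph{Step 1: the charged sets are nested.} For all sets $S$ and $S'$,
\[
\xi_{S\cup S'}+\xi_{S\cap S'}=\xi_S+\xi_{S'}+2H\,|S\setminus S'|\,|S'\setminus S| .
\]
At $X_{t-1}$ the left side is at most $2H$, so any two sets of positive excess are nested. If $S$ has positive excess, then so does $S_{|S|}$, and hence $S=S_{|S|}$. With $\gamma_S=\phi(\xi_S(X_{t-1}))$, we thus have $p_t=\sum_S\gamma_S\one_S$, and $\gamma_S=0$ outside the chain $S_1\subset\dots\subset S_{m-1}$.

\emph{Step 2: the toll is close to the gradient.} We have $\nabla\Psi(Z_t)=\sum_S\gamma_S'\one_S$ with $\gamma_S'=\phi(\xi_S(Z_t)-2B)$. Since $\|Z_t-X_{t-1}\|\le B+1\le2B$ and $4B/W=\theta$,
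\[
\gamma_S\ \ge\ \gamma_S'\ \ge\ \phi\big(\xi_S(X_{t-1})-4B\big)\ \ge\ e^{-\theta}(\gamma_S+\delta)-\delta\ \ge\ (1-\theta)\gamma_S-\theta\delta .
\]
Put $\tilde\gamma_S=(\gamma_S'-(1-\theta)\gamma_S)_+/\theta\in[0,\gamma_S]$. Then $\gamma_S'$ differs from $(1-\theta)\gamma_S+\theta\tilde\gamma_S$ by at most $\theta\delta$, and both vanish outside the chain. By convexity and Lemma~\ref{lem:partial},
\begin{align*}
\Psi(Z_t)-\Psi(Z_{t-1})&\le\dotp{\nabla\Psi(Z_t)}{e_t(x_t)-e_t(y_t)}\\
&\le(1-\theta)\big(r_t(y_t)-r_t(x_t)\big)+\theta\,r_t(y_t)+m\theta\delta .
\end{align*}
This proves the first claim of \eqref{eq:invariant}.

\emph{Step 3: the excesses stay small.} By the first claim and \eqref{eq:crude}, $\Psi(Z_t)\le2T^2$. Suppose that $\xi_S(X_t)>H$ for some $S$. Then $\xi_S(Z_t)-2B>H-3B\ge Wv$, where $v=3\ln(mT)\ge2$. Since $W\ge8$,
\[
\Psi(Z_t)\ge\delta W(e^v-1-v)\ge\delta We^v/2\ge4(mT)^2,
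\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
Let $G(z)=\sum_{j<j'}|z_j-z_{j'}|$. This is a seminorm. It satisfies $G(z)\le\frac{m^2}4\spn(z)$, because any threshold separates at most $m^2/4$ pairs of coordinates.

Fix a round $\tau$ and let $z=\lambda_\tau-\lambda_\tau^*$. Consider a swap $i$ of $(a_\tau,x_\tau)$, with $j=o(c_i)$, $j'=o(c_i')$ and gap $g_i\ge0$. Its gap at prices $\lambda_\tau^*$ is $g_i^*=g_i+z_j-z_{j'}$. We claim that
\begin{equation}\label{eq:transfer}
G\Big(z+\frac{g_i}{K}(\one_j-\one_{j'})\Big)-G(z)\le\frac{-2g_i+4m(g_i^*)_+}{K}.
\end{equation}
This is clear if $g_i=0$, so let $g_i>0$.
\begin{itemize}
\item If $g_i^*\le g_i/2$, then $z_{j'}-z_j\ge g_i/2\ge2g_i/K$. The two coordinates move toward each other without crossing, so their distance falls by $2g_i/K$. By convexity, the sum of their distances to any third coordinate does not increase.
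\item If $g_i^*>g_i/2$, the triangle inequality bounds the left side by $2(m-1)g_i/K\le(-2g_i+4mg_i^*)/K$.
\end{itemize}

Since $\sum_i\omega_i\le1$, the vector $\lambda_{\tau+1}-\lambda_\tau^*$ is a convex combination of $z$ and the points in \eqref{eq:transfer}, the latter with weights $\omega_i$. By \eqref{eq:swap2}, $\sum_i\omega_i(g_i^*)_+\le r_\tau(x_\tau;\lambda_\tau^*)$. Hence
\[
K\big[G(\lambda_{\tau+1}-\lambda_\tau^*)-G(\lambda_\tau-\lambda_\tau^*)\big]\le-2r_\tau(x_\tau)+4m\,r_\tau(x_\tau;\lambda_\tau^*).
\]
Replacing $\lambda_\tau^*$ by $\lambda^*_{\tau+1}$ raises $G$ by at most $\frac{m^2}4\spn(\lambda^*_{\tau+1}-\lambda^*_\tau)$, and the initial value of $G$ is at most $\frac{m^2}4\spn(\lambda_1^*)$. Sum over $\tau$ and use $G\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:regret} and Corollary~\ref{cor:regret}}\label{app:regret}

\begin{lemma}\label{lem:dual}
Let $Q_T$ be attainable, and let $D_T(\lambda)=\max_y[U_T(y)-\dotp{\lambda}{E_T(y)-Q_T}]$. Then $\OPT_T=D_T(\lambda^*)$ for some $\lambda^*$ with $\spn(\lambda^*)\le m-1$.
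\end{lemma}

\begin{proof}
By linear programming duality, $D_T$ has a minimizer, with value $\OPT_T$. Suppose that two consecutive sorted coordinates of this minimizer differ by more than $1$. Let $S$ be the set of producers above the gap, and vary the gap by shifting their prices together. Values lie in $[0,1]$, so the same plan is optimal for all gaps of size at least $1$, and it ranks the items outside $S$ first. This plan gives $S$ the least possible exposure, which is at most $Q_T(S)$ by attainability. Shrinking the gap to $1$ therefore does not increase $D_T$. Do this for every such gap.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:regret}]
Let $y$ attain $R_T^*$, and let $R=\max(1,R_T^*)$, so that $R\le T$. With $\lambda^*$ from Lemma~\ref{lem:dual},
\begin{equation}\label{eq:budget}
\sum_{t\le T}r_t(y_t;\lambda^*)=\OPT_T-U_T(y)+\dotp{\lambda^*}{Y_T}\le mR .
\end{equation}
In Steps 1 and 2, the quantities $U$, $Z$ and $\Sigma$ and all sums run from the start of a phase to any of its rounds up to $T$. This $\Sigma$ is the one monitored by the algorithm. Recall that $\theta=1/(8m)$, $M=64m^3B\ln(m\hat T)$ and $K=64mM$. The plan $y$ is $2R$-fair for the shifted targets of any phase.

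\emph{Step 1: $B$ stays below $4R$.} Consider a phase with $B\ge2R$. By Lemma~\ref{lem:toll}, its ledger has norm at most $M$, so $\|Z\|\le2M$. By \eqref{eq:shortfall} and \eqref{eq:budget},
\[
\sum r_t(x_t;\lambda^*)=\sum r_t(y_t;\lambda^*)+U(y)-U(x)+\dotp{\lambda^*}{Z}\le2\theta\Sigma+3mM .
\]
Lemma~\ref{lem:anchor} with the constant sequence $\lambda^*$ gives
\[
\Sigma\le\Sigma/2+6m^2M+Km^3/8\le\Sigma/2+Km^3/4 .
\]
Thus $\Sigma\le Km^3/2$, and $B$ is not doubled in this phase.

\emph{Step 2: the cost of an arbitrary phase.} Before the last round of a phase, its ledger has norm at most $M$ and $\Sigma\le Km^3$. By \eqref{eq:move}, the anchor used in the last round has span at most $2m^3$. That round adds at most $1$ to $\|Z\|$ and at most $1+2m^3$ to $\Sigma$. Throughout the phase we therefore have $\|Z\|\le M+3R$ and $\Sigma\le2Km^3$. By \eqref{eq:utility},
\[
U(y)-U(x)\le2Km^3+8m^3(M+3R)=O(m^4M+m^3R).
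\]

\emph{Step 3: summing over phases.} The product $B\ln\hat T$ at least doubles from one phase to the next. Up to time $T$ we have $B\le4R\le4T$ and $m\le\hat T\le\max(m,T^2)$. So there are $O(\ln(mT))$ phases. Since $M\le128m^3B\ln\hat T$, their values of $M$ sum to $O(m^3R\ln(mT))$. By Step 2, at every time $t\le T$ both $U_t(y)-U_t(x)$ and $\|E_t(x)-E_t(y)\|$ are $O(m^7R\ln(mT))$. The theorem follows from $R_T(y)\le R$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:regret}]
For (a), $R_T^*\le R_T(x')$ on every realization. For (b), take an optimal exactly fair plan for one block, and let $y$ serve each request in this way in every block. Then $\|Y_t\|\le n$. With $\lambda^*$ from Lemma~\ref{lem:dual} for one block, all sacrifices $r_t(y_t;\lambda^*)$ vanish. Weak duality gives
\[
\OPT_t\le D_t(\lambda^*)=U_t(y)-\dotp{\lambda^*}{Y_t}\le U_t(y)+mn .
\]
Hence $R_T^*\le mn$.
\end{proof}

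\section{Proof of Theorem~\ref{thm:concave}}\label{app:concave}

Let $\Lambda>0$ be a Euclidean Lipschitz constant of $h$. In this appendix, constants depend only on $\mathcal A$ and $\Lambda$. Sacrifices are defined as before, with actions in place of rankings. We use two published facts.
\begin{itemize}
\item If a matrix $A$ has full row rank, then $\chi(A)=\sup_\Omega\|(A\Omega A^\top)^{-1}A\Omega\|_2$ is finite, where $\Omega$ ranges over the positive definite diagonal matrices \citep{stewart}.
\item Every closed halfspace containing the centroid of a convex body contains at least a fraction $1/e$ of its volume \citep{grunbaum}. Hence a closed convex subset that misses the centroid has at most a fraction $1-1/e$ of the volume.
\end{itemize}

\subsection{Tolls for a finite set of vectors}

\begin{lemma}\label{lem:general}
Given $z,\lambda\in\mathbb R^d$ and $B\ge1$, there is a deterministic online rule with the following property. Let $t\le T$, let $y$ satisfy $\|E_\tau(y)-\tau z\|_2\le2B$ for all $\tau\le t$, and put $J=\sum_{\tau\le t}r_\tau(y_\tau;\lambda)$. Then
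\[
\sum_{\tau\le t}r_\tau(x_\tau;\lambda)\le4J+2,\qquad\|E_t(x)-tz\|_2\le2J+O(B\ln T).
\]
\end{lemma}

\begin{proof}
Let the columns $v$ of $A$ be the standard basis vectors and all differences of elements of $\mathcal A$. Put $W=\chi(A)(2B+\operatorname{diam}\mathcal A)/\ln2$ and
\[
\Theta(p)=W\sum_v\int_0^{\dotp{v}{p}}\arsinh(Ts)\,ds .
\]
This function is smooth, nonnegative and superlinear, with a positive definite Hessian. Its convex conjugate $\Psi$ is therefore smooth, with $\Psi\ge0=\Psi(0)$. The rule plays an action maximizing $u_\tau(a)-\dotp{\lambda+\nabla\Psi(X_{\tau-1})}{e_\tau(a)}$, where $X_\tau=E_\tau(x)-\tau z$.

Let $\ell_v(X)=\arsinh(T\dotp{v}{\nabla\Psi(X)})$. Let $\Omega$ be the diagonal matrix of the derivatives of $s\mapsto\arsinh(Ts)$ at the points $\dotp{v}{\nabla\Psi(X)}$. Then $\nabla^2\Psi(X)=(WA\Omega A^\top)^{-1}$, so $W\nabla\ell_v(X)$ is a column of $(A\Omega A^\top)^{-1}A\Omega$. Thus $\ell_v$ is $\chi(A)/W$-Lipschitz. With $Z_\tau=E_\tau(x)-E_\tau(y)$, it follows that $\ell_v(Z_\tau)\le\ell_v(X_{\tau-1})+\ln2$.

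Take any action $a$ of round $\tau$, and let $v=e_\tau(x_\tau)-e_\tau(a)$ and $\alpha=\dotp{v}{\nabla\Psi(X_{\tau-1})}$. The choice of $x_\tau$ gives $\alpha\le r_\tau(a;\lambda)-r_\tau(x_\tau;\lambda)$. Using
\[
\sinh(\ell+\ln2)=\tfrac54\sinh\ell+\tfrac34\cosh\ell\le\max\big(2\sinh\ell,\tfrac12\sinh\ell\big)+1,
\]
we get
\[
\dotp{v}{\nabla\Psi(Z_\tau)}\le\max(2\alpha,\alpha/2)+\tfrac1T\le2r_\tau(a;\lambda)-\tfrac12r_\tau(x_\tau;\lambda)+\tfrac1T .
\]
Average over $a\sim y_\tau$ and use the convexity of $\Psi$. Summing over $\tau$ gives
\[
\Psi(Z_t)+\tfrac12\sum_{\tau\le t}r_\tau(x_\tau;\lambda)\le2J+1 .
\]
Finally, $\|Z_t\|_2\le\Psi(Z_t)+\max_{\|p\|_2=1}\Theta(p)=\Psi(Z_t)+O(B\ln T)$, and $\|X_t\|_2\le\|Z_t\|_2+2B$.
\end{proof}

\subsection{Finding the rate and the price}

Let $\mathcal Z$ be the convex hull of $\mathcal A$, and let $\mathcal L$ be the Euclidean ball of radius $\Lambda$. Put
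\[
h^*(\lambda)=\max_{z\in\mathcal Z}\big[h(z)+\dotp{\lambda}{z}\big],\qquad d_t(\lambda)=h^*(\lambda)+\max_a\big[u_t(a)-\dotp{\lambda}{e_t(a)}\big].
\]
At every point, $h$ has a supergradient in $\mathcal L$, so $h(z)=\min_{\lambda\in\mathcal L}[h^*(\lambda)-\dotp{\lambda}{z}]$. By the minimax theorem, $F_T^*=\sum_{t\le T}d_t(\lambda^*)$ for some $\lambda^*\in\mathcal L$.

Let $\kappa(z,\lambda)=h^*(\lambda)-h(z)-\dotp{\lambda}{z}\ge0$. For an interval $I$ of rounds, write $U_I$ and $E_I$ for totals over $I$, and define
\begin{equation}\label{eq:gap}
\begin{aligned}
\Gamma_I(z,\lambda,y)&=\sum_{t\in I}d_t(\lambda)-U_I(y)-|I|h(z)\\
&=\sum_{t\in I}\big[r_t(y_t;\lambda)+\kappa(z,\lambda)\big]-\dotp{\lambda}{E_I(y)-|I|z}.
\end{aligned}
\end{equation}
The first expression is jointly convex in $(z,\lambda,y)$. Let $\mathcal K_t(B)$ be the set of $(z,\lambda)\in\mathcal Z\times\mathcal L$ for which some plan $y$ satisfies
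\[
\|E_s(y)-sz\|_2\le B\quad\text{and}\quad\Gamma_{[s]}(z,\lambda,y)\le B\qquad\text{for all }s\le t .
\]
These sets are compact, convex and decreasing in $t$. Volumes are taken in the affine hull of $\mathcal Z\times\mathcal L$, normalized so that this set has volume $1$.

\emph{The algorithm.} Start with $B=1$. On seeing request $t$, double $B$ until $\mathcal K_t(B)$ has volume at least $T^{-2d}$. Start a new phase if $t=1$, if $B$ has changed, or if the current pair $(z,\lambda)$ has left $\mathcal K_t(B)$. A new phase sets $(z,\lambda)$ to the centroid of $\mathcal K_t(B)$ and restarts the rule of Lemma~\ref{lem:general}.

\emph{Number of phases.} Let $y^*$ attain $R_T^h$, and put $R=1+R_T^h=O(T)$ and $z^*=E_T(y^*)/T$. Then $\Gamma_{[T]}(z^*,\lambda^*,y^*)=F_T^*-F_T(y^*)\le R$. By the second expression in \eqref{eq:gap}, $\Gamma_{[s]}(z^*,\lambda^*,y^*)\le(1+\Lambda)R$ for all $s\le T$. Moving $(z,\lambda)$ by $O(1/T)$ changes each constraint by $O(1)$. So once $B$ exceeds a constant multiple of $R$, the set $\mathcal K_T(B)$ contains the copy of $\mathcal Z\times\mathcal L$ shrunk by the factor $1/T$ toward $(z^*,\lambda^*)$. This copy has volume at least $T^{-2d}$.

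Hence $B=O(R)$ throughout, and $B$ takes $O(\ln T)$ values. Each value has $O(\ln T)$ phases, by Gr\"unbaum's inequality. In total there are $O(\ln^2T)$ phases, and their values of $B$ sum to $O(R\ln T)$.

\emph{Cost of a phase.} Let $I$ be a phase with parameters $(z,\lambda,B)$. At its last round $t$, we still have $(z,\lambda)\in\mathcal K_t(B)$. Let $y$ be a plan witnessing this. By \eqref{eq:gap},
\[
\sum_{\tau\in I}\big[r_\tau(y_\tau;\lambda)+\kappa(z,\lambda)\big]\le(1+\Lambda)B .
\]
The restriction of $y$ to $I$ satisfies the hypothesis of Lemma~\ref{lem:general}. Thus both $\|E_I(x)-|I|z\|_2$ and $\Gamma_I(z,\lambda,x)$ are $O(B\ln T)$. On the other hand, \eqref{eq:gap} gives $\Gamma_I(z^*,\lambda,y^*)\ge-2\Lambda R$. Subtracting, and using that $h$ is Lipschitz,
\[
U_I(y^*)+|I|h(z^*)\le U_I(x)+|I|\,h\big(E_I(x)/|I|\big)+O(B\ln T+R).
\]
Sum over the phases and use the concavity of $h$. This gives $F_T(y^*)\le F_T(x)+O(R\ln^2T)$, and $F_T^*\le F_T(y^*)+R$ completes the proof. \qed

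\section{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:cascade}}\label{app:lower}

Given a randomized algorithm, consider the deterministic algorithm that outputs its expected ranking given the requests so far. This has the same expected utility and, by Jensen's inequality, no larger unfairness or regret. It therefore suffices to treat deterministic algorithms that output randomized rankings. For such an algorithm, a sequence built adaptively is a fixed instance.

\subsection{The adversary}

Fix $\rho>1$, an integer $N\ge1$ and a real $L\ge1$. Put
\[
g=2\rho-1,\qquad\gamma=\frac{1-1/g}{2},\qquad\delta=\frac{\gamma\,g^{-6(L+1)}}{m^2}.
\]
Every request will contain an item of value $1$, and we write $\loss(y)=t-U_t(y)$ at time $t$. Requests come in blocks of $mN$. In this subsection, exposures and losses are measured in units of $N$ unless stated otherwise. The adversary continues as long as the algorithm's ledger satisfies, at the end of each block,
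\begin{equation}\label{eq:small}
\|X\|\le Lm^2/18 .
\end{equation}
Under \eqref{eq:small}, two coordinates of $X$ are within $L/2$ of each other. Otherwise, subtracting the lower half of the coordinates from the upper half would give $\|X\|_1>\frac L2\lfloor m^2/4\rfloor\ge Lm^2/9$.

Blocks are grouped into phases. A phase begins by choosing such a pair $j,j'$ and setting a counter $s=0$. It ends when $|s|\ge L$. Before each block we make $s\ge0$, by exchanging $j$ with $j'$ and negating $s$ if necessary. We then set $c=\delta g^{6s}\le\frac18$. The block and the comparison plan $y$ are as follows.
\begin{enumerate}
\item The first $N$ users value $j$ at $1$, $j'$ at $1-c$, and all other items at $0$. Let $1-a$ be the exposure that the algorithm gives to $j'$ on these requests. If $a\ge\frac12$, then $y$ shows $j'$ to all these users and we put $\zeta=a$. Otherwise $y$ shows $j$ to all of them and we put $\zeta=a-1$.
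\item The other $(m-1)N$ users each value one item at $1$ and the rest at $0$. Their items cycle through the $m-1$ items that $y$ did not use in part 1, and $y$ shows each of these users their item.
\item The counter becomes $s+\zeta$.
\end{enumerate}
In the original units, $y$ is $(N+m)$-fair, is exactly fair at the end of each block, and loses at most $N$ per block.

\begin{lemma}\label{lem:adversary}
If \eqref{eq:small} holds after each of the first $n$ blocks, then after block $n$,
\[
\loss(x)-\rho\loss(y)\ge n\gamma\delta-m^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: one block.} Let $w$ be the exposure that the algorithm gives to items of value $0$ during the block. Its loss in the block is $c(1-a)+w$. Its ledger changes by $\zeta(\one_j-\one_{j'})$ plus a vector of Euclidean norm at most $2w$.

Let $\Delta$ be the increase of $\loss(x)-\rho\loss(y)$ over the block. Define $\Phi(s)=A\delta g^{6|s|}$ with $A=1/(2g(1-g^{-3}))$. Note that $|\zeta|\in[\frac12,1]$. If $\zeta>0$, then
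\[
\Delta-w=-c(\zeta+\rho-1)\ge-gc\zeta,\qquad\Phi(s+\zeta)-\Phi(s)\ge2\zeta Ac(g^3-1)=g^2c\zeta .
\]
If $\zeta<0$, then
\[
\Delta-w=c|\zeta|,\qquad\Phi(s+\zeta)-\Phi(s)\ge-2|\zeta|Ac(1-g^{-3})=-c|\zeta|/g .
\]
The bounds on $\Phi$ use $|s+\zeta|\ge s+\zeta$ and Bernoulli's inequality with exponent $2|\zeta|\ge1$. Since $c\ge\delta$, in both cases
\[
\Delta\ge w+\gamma\delta-\big[\Phi(s+\zeta)-\Phi(s)\big].
\]
Over a phase, complete or not, the brackets sum to at most $\Phi(L+1)=A\gamma/m^2\le1/(4m^2)$.

\emph{Step 2: the number of phases.} Let $X$ be the ledger at the start of a complete phase, and let $s$ be the final counter. Since $|X_j-X_{j'}|\le L/2$ and $|s|\ge L$,
\[
\|X+s(\one_j-\one_{j'})\|_2^2\ge\|X\|_2^2+L^2 .
\]
By \eqref{eq:small}, $\|X\|_2\le Lm^2/9$. Apart from the errors due to $w$, the phase therefore raises $\|X\|_2$ by at least $L^2/(2\|X\|_2+L)\ge2L/m^2$. Let $P$ be the number of complete phases, and let $\bar w$ be the sum of $w$ over all blocks. Then $2LP/m^2-2\bar w\le Lm^2/9$, so $P\le m^4/18+m^2\bar w$. Combining the two steps,
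\[
\loss(x)-\rho\loss(y)\ge\bar w+n\gamma\delta-\frac{P+1}{4m^2}\ge n\gamma\delta-m^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lower}}

We return to the original units. Take $L+1=\ln T/(24\ln g)$, so that $\delta=\gamma T^{-1/4}/m^2$. In both parts, $L\ge1$ for large $T$. Run at most $n=\lfloor T/(mN)\rfloor$ blocks, and stop if \eqref{eq:small} fails. Fill the remaining rounds with users who value every item at $1$, and let $y$ serve them uniformly.

(a) Take $\rho=1+\varepsilon$ and $N=\lfloor B/2\rfloor$, so that $y$ is $B$-fair. If \eqref{eq:small} fails, the unfairness exceeds $NLm^2/18$. This is $\Omega(m^2B\ln T/\varepsilon)$ because $\ln g\le2\varepsilon$. Otherwise, Lemma~\ref{lem:adversary} gives
\[
\loss(x)-(1+\varepsilon)\loss(y)\ge N(n\gamma\delta-m^2).
\]
The right side has order $T^{3/4}$, so it exceeds $\sqrt T$ for large $T$. To conclude, note that $V_T(\infty)=T$ and $\loss(y)\ge V_T(\infty)-V_T(B)$.

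(b) Take $\rho=\ln T$. Stop also at the end of the first block after which $\loss(y)\ge N$. Then $\loss(y)\le2N$ at all times, and $y$ is $2N$-fair. Since $\OPT_t\le t$, we have $R_T^*\le2N$.

If \eqref{eq:small} fails, then $R_T(x)\ge2NL/9=\Omega(N\ln T/\ln\ln T)$. Otherwise, let $n'$ be the number of blocks played, and let $t$ be the end of the last one. The plan $y$ is exactly fair at $t$, so
\[
\OPT_t-U_t(x)\ge\loss(x)-\loss(y)\ge(\rho-1)\loss(y)+N(n'\gamma\delta-4).
\]
If $\loss(y)\ge N$, this is at least $N(\ln T-5)$. If not, then $n'=n$ and it is $\Omega(T^{3/4})$. \qed

\subsection{Proof of Prop.~\ref{prop:cascade}}

The probability of stopping does not depend on the order of the two items, so all plans have the same utility. We use blocks of four requests. Let $X$ be the orthogonal projection of the algorithm's total exposure onto the zero-sum plane, at the start of a block.

Two of the three coordinates, say $j$ and $j'$, satisfy $X_jX_{j'}\ge0$. Choose $\alpha,\alpha'\in[0,1]$ with $\max(\alpha,\alpha')=1$ and $\alpha'X_j=\alpha X_{j'}$. The first request offers an item of $j$ with value $\alpha$ and an item of $j'$ with value $\alpha'$. The exposure vectors of the two orders differ by $v=\alpha'\one_j-\alpha\one_{j'}$. This vector is orthogonal to $X$, and its projection has squared norm $\alpha^2+\alpha'^2-(\alpha-\alpha')^2/3\ge2/3$.

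Let $y$ use an order to which the algorithm gives probability at most $\frac12$, and let $\eta\in[0,1]^3$ be its exposure vector. Then, for each producer $l$, send one request with two items of $l$, both of value $\eta_l$. In either order, $l$ receives exposure $2-\eta_l$.

Over the block, $y$ gives exactly $2$ to each producer. Its unfairness therefore never exceeds $\sqrt3$. Meanwhile $X$ moves by the projection of $\zeta v$ for some $|\zeta|\ge\frac12$, so $\|X\|_2^2$ grows by at least $1/6$. After $T/4$ blocks, $\|X\|_2^2\ge T/24$. \qed

\end{document}
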